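\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper, margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{case}{Case}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Epistemic fair division with monotone valuations]{Epistemic fair division of complex-representable matroids with monotone valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the links of a network are to be divided among $n$ agents so that everybody receives a forest, and that $n$ is at least the arboricity of the network. Anholcer, Bartkowiak, Bosek, and Grytczuk proved that agents with \emph{additive} valuations have an \emph{epistemic} EF1 partition: each agent can rearrange the other agents' links into forests that she does not envy, up to one good. However, the worth of a link usually depends on the links that come with it. Is additivity needed?

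We prove that it is not. For every matroid representable over a field of characteristic zero whose ground set splits into $n$ independent sets, any $n$ agents with arbitrary \emph{monotone} valuations have an epistemic EF1 partition into independent sets. The bundle sizes can be made to differ by at most one. For the same matroids, the result extends to chores, and to arbitrary set functions if one item may be removed from each of the two compared bundles. The proof is existential and uses linear relations between products of determinants.

We also show that the hypothesis of the additive theorem is too weak for this extension. There is a hereditary class of independence structures with the EF1 property in which epistemic EF1 fails for two agents with a common monotone submodular valuation.
\end{abstract}

\maketitle

\section{Introduction}

When goods cannot be cut, some envy among their recipients may be unavoidable. The usual remedy is \emph{envy-freeness up to one good} (EF1), which tolerates envy that disappears once a single good is taken out of the envied bundle \cite{Budish,Lipton}. If every bundle is allowed, then EF1 can be achieved for all monotone valuations \cite{Lipton}.

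In practice, bundles often have to respect capacities, categories, or the structure of a network; see the survey \cite{Suksompong}. Many such rules say that each bundle must be independent in a matroid. Whether all goods can then be allocated in an EF1 manner, provided that they can be allocated at all, is a well-known open question even for additive valuations. The answer is positive for partition matroids \cite{BB} and, with three agents, for laminar matroids \cite{CS}. For \emph{identical} additive valuations, B\'erczi, Liu, Reis, and Tarnawski \cite{BLRT} recently settled the question for all matroids, building on an exchange theorem of Akrami, Liu, Raj, and V\'egh \cite{ALRV}.

Another line of research weakens what the agents know. In the \emph{epistemic} approach of Aziz et al.\ \cite{Aziz}, an agent is satisfied if her bundle would be fair under some distribution of the remaining goods. Without constraints, epistemic envy-freeness up to any good was obtained first for additive valuations \cite{Caragiannis} and then for monotone ones \cite{AR}. Anholcer, Bartkowiak, Bosek, and Grytczuk \cite{ABBG} brought this approach to constrained division. Their main theorem derives epistemic EF1 for distinct additive valuations from EF1 for identical ones. Together with \cite{BLRT}, it gives epistemic EF1 partitions for all matroids and all additive valuations.

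Less is known beyond additivity. For two agents with a common monotone valuation, an EF1 partition exists in every Hamiltonian matroid that splits into two independent sets \cite{ABBG}. Shah and Verma \cite{SV} characterized the matroids that guarantee EF1 to two agents with arbitrary Boolean valuations, in terms of reversing a pair of bases by symmetric exchanges. Oki and Schwarcz \cite{OS} proved that such a reversal is always possible in matroids representable in characteristic zero. For more agents, the paper \cite{Balanced} studies arbitrary valuations when the bundles must have nearly equal sizes. Even under this simple constraint, it leaves EF1 open for distinct monotone valuations when the number of agents is not a prime power.

Our contributions are the following. Theorem~\ref{thm:main} removes additivity from the epistemic theorem of \cite{ABBG} for every number of agents and every matroid representable in characteristic zero. This class contains the graphic matroids, which motivated \cite{ABBG}, as well as all regular matroids and all gammoids, including laminar and transversal matroids. The two-agent case can be deduced from \cite{OS}. For three or more agents the result is, to our knowledge, new already for graphic matroids and identical valuations. Theorem~\ref{thm:example} shows that additivity cannot be removed in the full generality of \cite{ABBG}, so some further assumption on the structure is necessary.

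\section{The setting and the results}

Let $E$ be a set of $m\geqslant 1$ goods, to be divided among agents $1,\ldots,n$. We abbreviate $X\cup\{g\}$ and $X\setminus\{g\}$ to $X+g$ and $X-g$. A \emph{valuation} is any function $v\colon 2^E\to\mathbb{R}$. It is \emph{monotone} if $X\subseteq Y$ implies $v(X)\leqslant v(Y)$, and \emph{additive} if $v(X)$ is the sum of nonnegative values assigned to the goods in $X$. Put
\begin{align*}
v^-(X)&=\min\{v(Z): Z\subseteq X,\ |X\setminus Z|\leqslant 1\},\\
v^+(X)&=\max\{v(Z): Z\subseteq X,\ |X\setminus Z|\leqslant 1\}.
\end{align*}
Partitions are ordered and may have empty parts. A partition is \emph{balanced} if the sizes of its parts differ by at most one.

Let agent $i$ have valuation $v_i$. A partition $(X_1,\ldots,X_n)$ of $E$ is \emph{EF[1,1]} if
\[
v_i^+(X_i)\geqslant v_i^-(X_j)\qquad\text{for all } i,j.
\]
For a monotone valuation we have $v^+=v$, so this condition is exactly \emph{EF1}. If $-v$ is monotone, then $v^-=v$, and we obtain EF1 for chores.

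An \emph{independence structure} is a pair $M=(E,\mathcal{I})$, where the family $\mathcal{I}\subseteq 2^E$ of \emph{independent} sets is closed under taking subsets. A partition into $k$ independent sets is a \emph{feasible $k$-partition}, and $\chi(M)$ is the least $k$ for which $E$ has one. The \emph{restriction} $M|_S$ consists of the independent subsets of $S$. We say that $M$ is a matroid \emph{representable} over a field $K$ if the goods can be assigned vectors over $K$ so that independence in $M$ means linear independence. Representability over some field of characteristic zero is equivalent to representability over $\mathbb{C}$; see \cite{Oxley}.

A feasible partition $(X_1,\ldots,X_n)$ of $E$ is \emph{epistemic EF[1,1]} if every agent $i$ has a feasible \emph{imaginary} partition $(Y_1,\ldots,Y_n)$ of $E$ with $Y_i=X_i$ and $v_i^+(X_i)\geqslant v_i^-(Y_j)$ for all $j$. For monotone valuations we say \emph{epistemic EF1}.

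Following \cite{ABBG}, we call a class of independence structures \emph{hereditary} if it is closed under restrictions. The class has the \emph{EF1 property} if, for each of its members $M$ and each $q\geqslant\chi(M)$, any $q$ agents with a common additive valuation have a feasible EF1 partition. Our starting point is the following result.

\begin{theoremA}[\cite{ABBG}]
If $M$ belongs to a hereditary class with the EF1 property and $\chi(M)\leqslant n$, then any $n$ agents with additive valuations have a feasible epistemic EF1 partition.
\end{theoremA}

Our main result makes no assumption on the valuations.

\begin{theorem}\label{thm:main}
Let $M=(E,\mathcal{I})$ be a matroid on $m$ goods with $\chi(M)\leqslant n$, representable over a field whose characteristic is zero or greater than $\lceil m/n\rceil$. Then any $n$ agents with arbitrary valuations have an epistemic EF[1,1] partition of $E$ into $n$ independent sets. This partition and all the imaginary partitions can be chosen to be balanced. If the valuations are monotone, then the partition is epistemic EF1.
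\end{theorem}

The forests of a graph are the independent sets of a matroid representable over $\mathbb{Q}$. Hence we get the following statement about networks.

\begin{corollary}
Let $G$ be a loopless graph of arboricity at most $n$. For any $n$ monotone valuations on the sets of edges of $G$, there is an epistemic EF1 partition of the edges into $n$ forests whose sizes differ by at most one.
\end{corollary}

For instance, an agent may value a forest by the number of her terminal pairs that it connects. Such a valuation is in general neither submodular nor subadditive.

One might hope to replace ``additive'' by ``monotone'' in the conclusion of Theorem~A while keeping its hypothesis. Our second result rules this out.

\begin{theorem}\label{thm:example}
There is a hereditary class with the EF1 property containing a structure $M$ on eight goods, with $\chi(M)=2$, in which two agents with a certain common monotone submodular valuation have no feasible epistemic EF1 partition.
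\end{theorem}

The structure in Theorem~\ref{thm:example} is not a matroid. We do not know whether Theorem~\ref{thm:main} holds for all matroids.

\section{Proof of Theorem \ref{thm:main}}

For a valuation $v$ and a set $S\subseteq E$, let $\F_v^k(S)$ be the family of all sets $X$ that occur as a part of some feasible $k$-partition $(Y_1,\ldots,Y_k)$ of $S$ with
\[
v^-(Y_j)\leqslant v^+(X)\qquad\text{for } j=1,\ldots,k.
\]
We seek a partition of $E$ in which agent $i$ receives a member of $\F_{v_i}^n(E)$.

The plan is as follows. A matching argument reduces the problem to a single valuation $v$, for which we need a partition with \emph{all} parts in $\F_v^n(E)$. Assuming that there is none, we consider a product of determinants whose support is the set of feasible partitions. This function satisfies linear relations that force its support to be closed under swapping two parts. We show that the relations survive when we keep only the partitions having a member of $\F_v^n(E)$ in a given position. This leads to a contradiction.

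We begin with the matching argument. It is the argument of \cite{ABBG}, which in turn follows \cite{AR}, and we repeat it because we need a weaker hypothesis. A \emph{$k$-block} is a union of $k$ parts of a feasible $n$-partition of $E$. An agent with valuation $v$ is a \emph{divider} if, for $1\leqslant k\leqslant n$, every $k$-block $S$ has a feasible $k$-partition with all parts in $\F_v^k(S)$.

\begin{lemma}\label{lem:divider}
Let $M$ be an independence structure with $\chi(M)\leqslant n$. If at least $n-1$ of the $n$ agents are dividers, then there is a feasible epistemic EF[1,1] partition.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Let $n\geqslant2$, let $p$ be a divider, and let $(X_1,\ldots,X_n)$ be a partition of $E$ with all parts in $\F_{v_p}^n(E)$. Join agent $i$ to index $j$ if $X_j\in\F_{v_i}^n(E)$.

Choose an inclusion-minimal nonempty set $U$ of indices whose neighborhood satisfies $|N(U)|\leqslant|U|$. One exists, as the set of all indices satisfies the inequality. Every nonempty proper subset $U'$ of $U$ has $|N(U')|>|U'|$, and $p\in N(U)$. Hence $|N(U)|=|U|$, and Hall's theorem matches $U$ with $N(U)$. Give the agents of $N(U)$ their matched bundles.

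If $k=n-|U|$ is zero, we are done. Otherwise, the unassigned goods form a $k$-block $S$. Blocks of $M|_S$, taken with respect to $k$ agents, are blocks of $M$, so dividers remain dividers. By induction, $S$ can be divided among the remaining agents so that each such agent $i$ gets a set $Y_i\in\F_{v_i}^k(S)$.

Fix such an agent $i$. Append the bundles $X_j$, $j\in U$, to a partition of $S$ witnessing $Y_i\in\F_{v_i}^k(S)$. Among $Y_i$ and the appended bundles, let $B$ maximize $v_i^+$. Every part $Y$ of the resulting partition of $E$ satisfies $v_i^-(Y)\leqslant v_i^+(B)$, so $B\in\F_{v_i}^n(E)$. No appended bundle lies in this family, because $i\notin N(U)$. Thus $Y_i=B\in\F_{v_i}^n(E)$.
\end{proof}

Under the hypothesis of Theorem~A, every additive agent is a divider. For the matroids of Theorem~\ref{thm:main}, we must produce the required partitions for an arbitrary valuation. Making the values as equal as possible, which is the natural approach in the additive case, does not work.

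\medskip
\noindent\textbf{EXAMPLE (uniform matroid of rank three).}
Let $E=A\cup B$, where $A$ and $B$ are disjoint triples, and let all sets of size at most three be independent. Put $v(X)=2$ if $|X\cap A|\geqslant2$. Otherwise, put $v(X)=1$ if $B\subseteq X$, and $v(X)=0$ if not. This valuation is monotone. The parts $A,B$ have values $2,1$, and in every other feasible bipartition the values are $2,0$. Yet $\{A,B\}$ is the only feasible bipartition that is not EF1.
\medskip

The next lemma lets us assume that all bundles are bases. It also takes care of balancedness.

\begin{lemma}\label{lem:padding}
Let $M$ be representable over an infinite field $K$, with $\chi(M)\leqslant n$, and let $r=\lceil m/n\rceil$. There are a set $E'\supseteq E$ of size $nr$ and vectors $a_g\in K^r$, $g\in E'$, such that $E'$ splits into $n$ bases of $K^r$, and every such splitting restricts to a balanced feasible $n$-partition of $E$.
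\end{lemma}

\begin{proof}
Take a feasible $n$-partition of $E$ minimizing the sum of squares of the sizes of its parts. If two sizes differed by at least two, some good could be moved from the larger part to the smaller one while preserving independence. Hence $d=nr-m$ parts have size $r-1$ and the others have size $r$.

Let vectors $b_g\in K^s$ represent $M$. Choose a linear map $L\colon K^s\to K^r$ and a vector $z\in K^r$ so that each part of size $r$ is mapped to a basis, and the image of each part of size $r-1$ forms a basis together with $z$. Each of these $n$ conditions says that a nonzero polynomial in the entries of $L$ and $z$ does not vanish. As $K$ is infinite, they can be met simultaneously.

Put $a_g=Lb_g$ for $g\in E$, and add $d$ dummy goods, each with vector $z$. The resulting set $E'$ splits into $n$ bases. Any basis contains at most one dummy, and its other goods are independent in $M$.
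\end{proof}

\noindent\textbf{Harmonic functions.}
From now until the end of the proof of Lemma~\ref{lem:single}, we assume that $r\geqslant1$ and $r!\neq0$ in $K$, and that $E$ consists of $nr$ goods with vectors $a_g\in K^r$ and splits into $n$ bases of $K^r$. The feasible $n$-partitions of $E$ are then exactly its partitions into bases.

For a nonempty finite index set $I$, an \emph{$I$-partition} of $R\subseteq E$ is a partition $\X=(X_i)_{i\in I}$ of $R$. We write $\X-g$ for the result of deleting $g$ from its part. Let $\varphi$ be a $K$-valued function on the $I$-partitions of $R$, and let $\supp\varphi$ be the set of partitions on which it is nonzero. We use three linear operations.
\begin{itemize}
\item For $|I|\geqslant2$, $p\in I$, and $B\subseteq R$, the \emph{slice} $\varphi[p,B]$ is the function on the $(I-p)$-partitions of $R\setminus B$ obtained by fixing the $p$-th part to be $B$.
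\item For $g\notin R$ and $l\in I$, the \emph{extension} $\varphi^{g\to l}$ is a function on the $I$-partitions of $R+g$. Its value at $\X$ is $\varphi(\X-g)$ if $g\in X_l$, and $0$ otherwise.
\item For distinct $p,j\in I$, we put $(D_{pj}\varphi)(\X)=\sum_{x\in X_j}\varphi(\X^x)$, where $\X^x$ arises from $\X$ by moving $x$ from $X_j$ to $X_p$.
\end{itemize}
Directly from the definitions, for every $Z\subseteq R$,
\begin{equation}\label{eq:slice}
(D_{pj}\varphi)[p,Z]=\sum_{x\in R\setminus Z}\varphi[p,Z+x]^{x\to j}.
\end{equation}
Moreover, if $p\neq l$, then
\begin{equation}\label{eq:commute}
D_{pj}(\varphi^{g\to l})=(D_{pj}\varphi)^{g\to l},
\qquad
(\varphi^{g\to l})[p,B]=
\begin{cases}
\varphi[p,B]^{g\to l}&\text{if } g\notin B,\\
0&\text{if } g\in B.
\end{cases}
\end{equation}
The first identity also holds for $j=l$, since the term in which $g$ itself moves to position $p$ is zero.

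We call $\varphi$ \emph{harmonic} if it vanishes unless all parts have size $r$, and $D_{pj}\varphi=0$ for all distinct $p,j\in I$. Slices of harmonic functions are harmonic.

The next two lemmas are classical. The first is the Grassmann--Pl\"ucker relation, and the second is a standard property of null designs (see \cite{FP} for this notion). Harmonicity for two parts is also the tool with which Oki and Schwarcz \cite{OS} reverse a pair of bases.

\begin{lemma}\label{lem:det}
There is a harmonic function $\Delta$ on the $\{1,\ldots,n\}$-partitions of $E$ whose support is the set of all partitions into bases.
\end{lemma}

\begin{proof}
Fix a linear order of $E$. Given a partition $\X$ into $r$-sets, list each part in any order, and let $\varepsilon$ be the sign of the permutation of $E$ obtained by concatenating the lists. Put
\[
\Delta(\X)=\varepsilon\prod_{i=1}^n\det(X_i),
\]
where $\det(X_i)$ is the determinant of the listed vectors. The result does not depend on the chosen lists. Put $\Delta=0$ on all other partitions. The support is as required.

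All terms of $(D_{pj}\Delta)(\X)$ vanish unless $|X_p|=r-1$, $|X_j|=r+1$, and the other parts have size $r$. In that case let $X_j=\{w_0,\ldots,w_r\}$. In $\X^{w_t}$, list $w_t$ last in the $p$-th part, and list $X_j-w_t$ by increasing indices. Passing from $t$ to $t+1$ changes the concatenated list by a transposition. Hence $(D_{pj}\Delta)(\X)$ is a multiple of
\[
\sum_{t=0}^r(-1)^t\det(X_p,w_t)\det(X_j-w_t).
\]
This sum is zero, because the determinant is linear in its last column and $\sum_t(-1)^t\det(X_j-w_t)\,a_{w_t}=0$ by Cramer's rule.
\end{proof}

\begin{lemma}\label{lem:swap}
Suppose that $D_{pj}\varphi=0$, $\X\in\supp\varphi$, and $|X_p|=r$. Then some $\X'\in\supp\varphi$ agrees with $\X$ outside positions $p,j$ and satisfies $|X'_p|=r$ and $X'_p\subseteq X_j$.
\end{lemma}

\begin{proof}
Let $W=X_p\cup X_j$. For an $r$-set $B\subseteq W$, let $c(B)$ be the value of $\varphi$ on the partition obtained from $\X$ by replacing $X_p,X_j$ with $B,W\setminus B$. For $T\subseteq W$, put $s(T)=\sum_{B\supseteq T}c(B)$. The hypothesis gives $s(T)=0$ when $|T|=r-1$. Since
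\[
\sum_{x\in W\setminus T}s(T+x)=(r-|T|)\,s(T)
\]
and $r!\neq0$ in $K$, downward induction gives $s(T)=0$ whenever $|T|<r$. By inclusion--exclusion,
\[
\sum_{B\cap X_p=\emptyset}c(B)=\sum_{T\subseteq X_p}(-1)^{|T|}s(T)=(-1)^rc(X_p)\neq0.
\]
Thus $c(B)\neq0$ for some $r$-set $B\subseteq X_j$.
\end{proof}

\noindent\textbf{The key lemma.}
Fix a valuation $v$. If two $r$-sets $A,B$ lie in a common set of size at most $r+1$, then $|A\cap B|\geqslant r-1$, and so
\begin{equation}\label{eq:near}
v^-(A)\leqslant v(A\cap B)\leqslant v^+(B).
\end{equation}
Call a set \emph{acceptable} if it belongs to $\F_v^n(E)$. This always refers to the whole set $E$, even when we partition a smaller set. Define $(P_p\varphi)(\X)=\varphi(\X)$ if $X_p$ is acceptable, and $(P_p\varphi)(\X)=0$ otherwise. For $p\neq l$ we have
\begin{equation}\label{eq:project}
P_p(\varphi^{g\to l})=(P_p\varphi)^{g\to l}.
\end{equation}

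Let $\tau\in\mathbb{R}$. A partition of $R\subseteq E$ is \emph{$\tau$-admissible} if its parts are bases and $E\setminus R$ is a disjoint union of zero or more bases $B$ with $v^-(B)\leqslant\tau$. Appending these bases to the partition proves the following observation.
\begin{itemize}
\item[$(*)$] If $\X$ is $\tau$-admissible, $v^+(X_p)\geqslant\tau$, and $v^+(X_p)\geqslant v^-(X_j)$ for all $j\neq p$, then $X_p$ is acceptable.
\end{itemize}
A harmonic function whose support consists of $\tau$-admissible partitions is called
\begin{itemize}
\item \emph{$\tau$-rich}, if every partition in its support has a part $B$ with $v^-(B)>\tau$;
\item \emph{$\tau$-spoiled}, if every partition in its support has an unacceptable part.
\end{itemize}
The zero function has both properties.

The next lemma says that rich and spoiled functions on neighboring sets cannot cancel each other. The idea of fixing one part at a threshold and applying induction to the others is inspired by the proof of the Yamabe--Yujob\^o theorem \cite{YY}.

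\begin{lemma}\label{lem:key}
Let $|I|=k\geqslant1$ and $\tau\in\mathbb{R}$.
\begin{enumerate}
\item[(a)] Let $S\subseteq E$ and $l\in I$. For each $g\in S$, let $f_g$ be a $\tau$-rich function and $h_g$ a $\tau$-spoiled function on the $I$-partitions of $S-g$. If
\begin{equation}\label{eq:psi}
\sum_{g\in S}f_g^{\,g\to l}=\sum_{g\in S}h_g^{\,g\to l},
\end{equation}
then both sums are zero.
\item[(b)] Let $h$ be a $\tau$-spoiled function on the $I$-partitions of $R\subseteq E$, and let $p,j\in I$ be distinct. If $Z\subseteq R$, $|Z|=r-1$, and $v(Z)\geqslant\tau$, then $(D_{pj}P_ph)[p,Z]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$, for all values of $\tau$ at once. For $k=1$, statement (b) is vacuous. If the sums in (a) are nonzero, then $f_g$ and $h_{g'}$ are nonzero for some $g,g'\in S$. Thus $|S|=r+1$, $v^-(S-g)>\tau$, and $S-g'$ is the unacceptable single part of a $\tau$-admissible partition. But \eqref{eq:near} gives $v^+(S-g')>\tau$, which contradicts $(*)$.

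Now let $k\geqslant2$, and assume (a) for $k-1$.

\smallskip
\emph{Proof of (b).} Put $\sigma=v(Z)$. For each $x\in R\setminus Z$ we have
\[
v^-(Z+x)\leqslant\sigma\leqslant v^+(Z+x).
\]
As $\tau\leqslant\sigma$, the harmonic function $h[p,Z+x]$ is supported on $\sigma$-admissible partitions. If $Z+x$ is acceptable, then this slice is $\sigma$-spoiled, because the unacceptable part must be among the remaining parts. If $Z+x$ is unacceptable, then by $(*)$ every partition in $\supp h$ with $p$-th part $Z+x$ has another part $B$ with $v^-(B)>v^+(Z+x)\geqslant\sigma$. In this case the slice is $\sigma$-rich.

Since $D_{pj}h=0$, identity \eqref{eq:slice} gives
\[
-\sum_{x:\ Z+x\text{ unacceptable}}h[p,Z+x]^{x\to j}
=\sum_{x:\ Z+x\text{ acceptable}}h[p,Z+x]^{x\to j}.
\]
Apply (a) to the index set $I-p$, the set $R\setminus Z$, the position $j$, and the threshold $\sigma$, taking the missing functions to be zero. It follows that both sides vanish. By \eqref{eq:slice}, the right side is $(D_{pj}P_ph)[p,Z]$. This proves (b) for $k$.

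\smallskip
\emph{Proof of (a).} Denote the common value in \eqref{eq:psi} by $\psi$, and suppose that $\psi\neq0$. In every $\X\in\supp\psi$, the part $X_l$ has size $r+1$ and all other parts have size $r$. We establish three facts, for an arbitrary position $p\neq l$.

First,
\begin{equation}\label{eq:high}
\text{if $\X\in\supp\psi$ and $X_p$ is acceptable, then $v^-(X_p)>\tau$.}
\end{equation}
Indeed, let $B\subseteq S$ be acceptable with $v^-(B)\leqslant\tau$. By \eqref{eq:commute},
\[
\psi[p,B]=\sum_{g\in S\setminus B}f_g[p,B]^{g\to l}=\sum_{g\in S\setminus B}h_g[p,B]^{g\to l}.
\]
Deleting the part $B$ preserves $\tau$-admissibility. Also, $B$ can be neither the part required in the definition of a rich function nor the one required in the definition of a spoiled function. So the slices $f_g[p,B]$ are $\tau$-rich and the slices $h_g[p,B]$ are $\tau$-spoiled. The induction hypothesis gives $\psi[p,B]=0$, which proves \eqref{eq:high}.

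Second,
\begin{equation}\label{eq:split}
D_{pj}P_p\psi=0\qquad\text{for all } j\neq p.
\end{equation}
It suffices to check the slices $(D_{pj}P_p\psi)[p,Z]$ with $|Z|=r-1$, since the others are trivially zero. If $v(Z)\leqslant\tau$, then $v^-(Z+x)\leqslant\tau$ for all $x\in S\setminus Z$. Hence $(P_p\psi)[p,Z+x]=0$ by \eqref{eq:high}, and the slice vanishes by \eqref{eq:slice}. If $v(Z)>\tau$, then \eqref{eq:commute}, \eqref{eq:project}, and (b) give
\[
(D_{pj}P_p\psi)[p,Z]=\sum_{g\in S\setminus Z}(D_{pj}P_ph_g)[p,Z]^{g\to l}=0.
\]

Third, $D_{pj}\psi=0$ by \eqref{eq:commute} and the harmonicity of the functions $h_g$. In view of \eqref{eq:split}, Lemma~\ref{lem:swap} applies to both $P_p\psi$ and $\psi-P_p\psi$. We obtain the following exchange property.
\begin{itemize}
\item[$(**)$] Let $\X\in\supp\psi$, $p\neq l$, and $j\neq p$. There is $\X'\in\supp\psi$, agreeing with $\X$ outside positions $p,j$, such that $X'_p\subseteq X_j$ and the sets $X_p,X'_p$ are both acceptable or both unacceptable.
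\end{itemize}
We now distinguish two cases.

\begin{case}
There are $\X\in\supp\psi$ and $p\neq l$ such that $X_p$ is unacceptable.
\end{case}

Choose such a pair $(\X,p)$ with $v^+(X_p)$ as large as possible. By $(**)$ and maximality, each $X_j$ with $j\neq p$ contains an $r$-set $B_j$ with $v^+(B_j)\leqslant v^+(X_p)$. The left side of \eqref{eq:psi} provides $g\in X_l$ such that $\Y=\X-g$ lies in $\supp f_g$. For $j\neq p$, both $Y_j$ and $B_j$ are $r$-subsets of $X_j$, so \eqref{eq:near} gives
\[
v^-(Y_j)\leqslant v^+(B_j)\leqslant v^+(X_p).
\]
Since $Y_p=X_p$, the inequality $v^-(Y_j)\leqslant v^+(X_p)$ holds for $j=p$ as well. As $f_g$ is $\tau$-rich, it follows that $v^+(X_p)>\tau$. Now $(*)$, applied to $\Y$, shows that $X_p$ is acceptable, a contradiction.

\begin{case}
For all $\X\in\supp\psi$ and all $p\neq l$, the set $X_p$ is acceptable.
\end{case}

Choose $\X\in\supp\psi$ minimizing $\sum_{p\neq l}v^-(X_p)$. The right side of \eqref{eq:psi} provides $g\in X_l$ such that $\Y=\X-g$ lies in $\supp h_g$. This partition has an unacceptable part, which can only be $Y_l$.

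Let $p\neq l$, and take $\X'$ from $(**)$ with $j=l$. The sums associated with $\X$ and $\X'$ differ only in the $p$-th term, so $v^-(X_p)\leqslant v^-(X'_p)$. Both $X'_p$ and $Y_l$ are $r$-subsets of $X_l$. By \eqref{eq:high} and \eqref{eq:near},
\[
\tau<v^-(X_p)\leqslant v^-(X'_p)\leqslant v^+(Y_l).
\]
This holds for every $p\neq l$, and there is at least one such $p$. Since $Y_p=X_p$ for these positions, $(*)$ shows that $Y_l$ is acceptable, again a contradiction.

Therefore $\psi=0$, and the induction is complete.
\end{proof}

This solves the problem for one valuation.

\begin{lemma}\label{lem:single}
For every valuation $v$, the set $E$ splits into $n$ bases that all belong to $\F_v^n(E)$.
\end{lemma}

\begin{proof}
Suppose that every partition into bases has an unacceptable part. Take any such partition $\X$, with $X_p$ unacceptable. A part $X_j$ maximizing $v^+$ is acceptable, so $j\neq p$.

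Let $\tau$ be the minimum of $v$. The function $\Delta$ of Lemma~\ref{lem:det} is $\tau$-spoiled, and Lemma~\ref{lem:key}(b) applies to every set $Z$ of size $r-1$. Hence $D_{pj}P_p\Delta=0$. The function $\varphi=\Delta-P_p\Delta$ therefore satisfies $D_{pj}\varphi=0$ and $\varphi(\X)\neq0$. Lemma~\ref{lem:swap} yields $\X'\in\supp\varphi$ with $X'_p=X_j$. This is impossible, because $\varphi$ vanishes whenever the $p$-th part is acceptable.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=\lceil m/n\rceil$. After extending the field, we may assume that $M$ is represented over an infinite field $K$ in which $r!\neq0$. Let $M'$ be the matroid on $E'$ defined by the vectors of Lemma~\ref{lem:padding}. Extend each valuation by $w_i(X)=v_i(X\cap E)$. Then
\begin{equation}\label{eq:dummy}
w_i^-(X)=v_i^-(X\cap E)\qquad\text{and}\qquad w_i^+(X)=v_i^+(X\cap E).
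\end{equation}
Every $k$-block of $M'$ is a disjoint union of $k$ bases of $K^r$. Lemma~\ref{lem:single}, applied to each such block with $k$ in place of $n$, shows that every agent is a divider. By Lemma~\ref{lem:divider}, there is a feasible epistemic EF[1,1] partition of $E'$.

Delete the dummy goods from this partition and from all the imaginary partitions. By Lemma~\ref{lem:padding}, the resulting partitions of $E$ are balanced and feasible in $M$. By \eqref{eq:dummy}, all the required inequalities are preserved.
\end{proof}

\section{Proof of Theorem \ref{thm:example}}

Let $E=\mathbb{F}_2^3$. A \emph{plane} is a set $\{x:\lambda(x)=c\}$, where $\lambda$ is a nonzero linear functional and $c\in\mathbb{F}_2$. Each plane has four points, and its complement is a plane. Let the independent sets of $M$ be the planes and all sets of size at most three. We need one fact about this geometry.

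\begin{lemma}\label{lem:plane}
For every partition of $E$ into four pairs, some plane contains exactly one point of each pair.
\end{lemma}

\begin{proof}
Seven planes avoid the origin. The pair containing the origin lies in none of them. Each of the other three pairs is linearly independent, and thus lies in exactly two of them. Hence one of the seven planes contains no pair. Having four points, it meets every pair once.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
The restrictions of $M$ form a hereditary class. To check the EF1 property, fix $S\subseteq E$, an additive valuation on $S$, and a number of agents $q\geqslant\chi(M|_S)$. The case $q=1$ is trivial. For $q\geqslant3$, deal the goods to the agents cyclically, in order of nonincreasing value. The resulting partition is EF1, and its parts have at most three goods.

For $q=2$, give value zero to the goods outside $S$, and list $E$ as $g_1,\ldots,g_8$ in order of nonincreasing value. By Lemma~\ref{lem:plane}, there are two complementary planes, each containing one good from every pair $\{g_{2t-1},g_{2t}\}$. The good that either plane takes from pair $t$ is worth at least as much as the good that the other takes from pair $t+1$. So this partition is EF1, and it remains EF1 when the worthless goods outside $S$ are deleted.

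Finally, let $v(X)$ be the dimension of the linear span of $X$. This valuation is monotone and submodular. We have $\chi(M)=2$, and each feasible bipartition consists of a plane $A$ through the origin and its complement $B$. Any three points of $B$ are linearly independent, so
\[
v(A)=2<3=v^-(B).
\]
With two agents, an imaginary partition coincides with the real one. Hence no feasible partition is epistemic EF1.
\end{proof}

\section{Final remarks}

The restriction on the characteristic was used only in Lemma~\ref{lem:swap}, whereas the representation itself underlies the whole argument.

\begin{problem}
Does Theorem~\ref{thm:main} hold for every matroid $M$ with $\chi(M)\leqslant n$?
\end{problem}

A positive answer for $n=2$ would show that the exchange condition of Shah and Verma \cite{SV} always holds. This condition is related to the conjectures of White and Gabow and, as far as we know, has not been established in general. For an arbitrary matroid, Lemma~\ref{lem:divider} and the theorem of \cite{BLRT} do give a feasible epistemic EF[1,1] partition when all agents but one are additive.

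Our proof bypasses ordinary EF1, since the parts found in Lemma~\ref{lem:single} may need different imaginary partitions. It therefore does not settle the EF1 question for distinct additive valuations, nor the following one.

\begin{problem}
Let $M$ be representable in characteristic zero, with $\chi(M)\leqslant n$. Do $n\geqslant3$ agents with a common monotone valuation always have a feasible EF1 partition?
\end{problem}

Finally, the functions in Lemma~\ref{lem:key} may have exponentially large supports, and the proof gives no efficient algorithm.

\begin{problem}
Given a graph of arboricity at most $n$ and value oracles for $n$ monotone valuations, can an epistemic EF1 partition into forests be found in polynomial time?
\end{problem}

\end{document}
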